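\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\eu}{\mathrm{e}}

\title{Sensitivity of the Price of Anarchy to Demand: Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that all demands in a multi-commodity network grow by a factor of $1+\epsilon$, and that the latencies are polynomials of degree at most $p$ with nonnegative coefficients. The price of anarchy is known to change by a factor between $(1+\epsilon)^{-p}$ and $(1+\epsilon)^p$. We find the \emph{best possible} bounds. The lower bound has a closed form for all $p$ and $\epsilon$. The upper bound has a closed form for $p\le 13$ and all $\epsilon$, which fails for every $p\ge14$ at small $\epsilon$; for general $p$ it is the value of a program with $4(p+1)$ variables. The least exponent that can replace $p$ in $(1+\epsilon)^p$ for all $\epsilon$ is $p-(2\eu+o(1))\ln p$.
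\end{abstract}

\section{Introduction and Notation}

We ask how far the price of anarchy (PoA) of a Wardrop equilibrium can move when every travel demand is multiplied by $r=1+\epsilon>1$. The PoA is the ratio of the total cost at equilibrium \citep{wardrop} to the least possible total cost \citep{kp}. We write $\rho$ and $\rho'$ for its values before and after the change. Throughout, latencies are polynomials of degree at most $p\ge1$ with nonnegative coefficients.

\citet{efo} proved $\rho'/\rho\le r^p$ for one commodity. \citet{tk} proved $r^{-p}\le\rho'/\rho\le r^p$ for any number of commodities. They noted that these bounds are not tight for large $\epsilon$ and left the case of small $\epsilon$ undecided. Later papers treat the H\"older continuity of the PoA, with constants that depend on the instance \citep{wm}, and its smoothness and shape as a function of the demand \citep{cds1,cds2,wsw}. We know of no later improvement of the network-independent bounds.

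In this paper we determine the optimal bounds. Let
\[
\kappa=(p+1)^{1/p},\qquad \beta=\frac{p}{\kappa^{p+1}},\qquad \bar\rho=\frac1{1-\beta},\qquad \bar r=\min\{r,\kappa\}.
\]
We prove that
\[
1-\frac1{\bar r}+\frac1{\bar r^{\,p+1}}\;\le\;\frac{\rho'}{\rho}\;\le\;\bar r^{\,p}\,\frac{1-\beta\bar r}{1-\beta},
\]
where the left inequality holds for all $p$ and the right one for $p\le13$. Both are attained for every $\epsilon$. The range $p\le13$ contains the affine and quartic latencies of transportation practice, and it cannot be enlarged. For every $p$, we lower the exponent in the upper bound $r^p$ and express the best upper bound as a finite program. We also find the asymptotics of the best exponent.

Two of our tools are standard: summing edgewise inequalities against the variational inequality \citep{rough,css}, and the convexity of optimal values in the demand \citep{cds1}. The additional idea is to track how the cost is divided among the degrees of the latency functions as the demand grows.

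\section{Preliminaries}

An instance consists of a directed graph $G=(V,E)$, commodities $i\in[k]$ with demands $d_i$, and latencies $\ell_e(x)=\sum_{m=0}^p b_{em}x^m$ with $b_{em}\ge0$. We use $0^0=1$. A flow is feasible \emph{at level $t>0$} if it routes $td_i$ units of each commodity $i$. For a flow $f$ with edge loads $f_e$, define
\[
C_m(f)=\sum_{e\in E}b_{em}f_e^{m+1},\quad C(f)=\sum_m C_m(f),\quad D(f)=\sum_m mC_m(f),\quad \Phi(f)=\sum_m\frac{C_m(f)}{m+1}.
\]
Here $C$ is the total cost and $\Phi$ is the Beckmann potential. The ratio $D/C$ is the average degree of the cost.

\begin{definition}
A feasible flow is an \emph{equilibrium} if each commodity uses only its paths of least latency. It is \emph{optimal} if it minimizes $C$.
\end{definition}

At each level, the equilibria are the minimizers of $\Phi$, and they all have the same cost \citep{bmw}. An equilibrium $f$ and an optimal flow $g$ are characterized by
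\begin{equation}\label{vi}
\sum_{e,m}b_{em}f_e^m(h_e-f_e)\ge0,\qquad \sum_{e,m}(m+1)b_{em}g_e^m(h_e-g_e)\ge0
\end{equation}
for all flows $h$ feasible at that level.

Let $W(t)$, $S(t)$ and $B(t)$ be the equilibrium cost, the optimal cost and the minimum of $\Phi$ at level $t$. We assume $S(1)>0$ and put $\rho(t)=W(t)/S(t)$, so that $\rho=\rho(1)$ and $\rho'=\rho(r)$. A dot denotes differentiation in $t$. We use two known results.

\begin{theorem}[\citealp{rough}]\label{thm:poa}
$1\le\rho(t)\le\bar\rho$ for all $t>0$.
\end{theorem}

\begin{theorem}[\citealp{tk}, Theorems 4 and 5; see also \citealp{efo}]\label{thm:tk}
For $u\ge1$, we have $uW(t)\le W(ut)\le u^{p+1}W(t)$ and $uS(t)\le S(ut)\le u^{p+1}S(t)$.
\end{theorem}

In particular, $W$, $S$ and $\ln\rho(\cdot)$ are locally Lipschitz, so each is the integral of its derivative. Finally, we abbreviate
\[
A(t)=(p+1)t-p,\qquad A_*=A(\kappa)=\kappa^{p+1}-p=(1-\beta)\kappa^{p+1}.
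\]

\section{Changes of the Price of Anarchy}

We begin with the growth rates of the two costs. Part (a) below is known \citep{cds1,wsw}; we include its short proof.

\begin{lemma}\label{lem:der}
Let $f$ be an equilibrium and $g$ an optimal flow at level $t$.
\begin{enumerate}
\item[(a)] $S$ and $B$ are convex and differentiable, with $t\dot S(t)=S(t)+D(g)$ and $t\dot B(t)=W(t)$.
\item[(b)] If $W$ is differentiable at $t$, then $t\dot W(t)\le W(t)+D(f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The functions $S$ and $B$ inherit convexity from $C$ and $\Phi$. We have $S(ut)\le C(ug)$ and $B(ut)\le\Phi(uf)$, with equality at $u=1$. A convex function touched from above by a smooth function is differentiable at the point of contact, with the same derivative. This gives (a).

The function $\Phi(uf)-B(ut)$ is minimized at $u=1$, and its derivative in $u$ is $(C(uf)-W(ut))/u$. Its second derivative at $u=1$ is therefore $W(t)+D(f)-t\dot W(t)$, which must be nonnegative.
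\end{proof}

Next, we bound the growth rate of the optimal cost in terms of the current PoA. The function $1-z+z^{p+1}$ increases from $1-\beta$ to $1$ on $[1/\kappa,1]$. By Theorem \ref{thm:poa}, there is a unique $z$ with
\begin{equation}\label{z}
1/\rho=1-z+z^{p+1},\qquad 1/\kappa\le z\le1.
\end{equation}

\begin{lemma}\label{lem:opt}
An optimal flow $g$ at level $1$ satisfies $D(g)\le pz^{p+1}W(1)$.
\end{lemma}
\begin{proof}
Take any $u\in[z,1]$ with $u>1/\kappa$, and let $a=1-1/((p+1)u^p)$. Then $0<a\le p/(p+1)$. We claim that
\[
\varphi_m(y)=\Big(1-\frac{am}{p}\Big)y^{m+1}-y+\frac{pu}{p+1}\ge0\qquad\text{for } y\ge0,\ 0\le m\le p.
\]
The convex function $\varphi_p$ has its minimum $0$ at $y=u$. For $y\le1$, we have $\varphi_m(y)\ge\varphi_p(y)$. For $y\ge1$, the derivative of $\varphi_m$ is at least
\[
(m+1)\Big(1-\frac{m}{p+1}\Big)-1=\frac{m(p-m)}{p+1}\ge0.
\]
The claim follows.

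Let $f$ be an equilibrium. By homogeneity, and by continuity when $f_e=0$,
\[
\Big(1-\frac{am}p\Big)g_e^{m+1}-f_e^mg_e+\frac{pu}{p+1}f_e^{m+1}\ge0.
\]
Summing with weights $b_{em}$ and applying \eqref{vi} gives
\[
C(g)-\frac apD(g)\ge\Big(1-\frac{pu}{p+1}\Big)W(1).
\]
Since $C(g)\le(1-u+u^{p+1})W(1)$, we obtain
\[
\frac apD(g)\le\Big(u^{p+1}-\frac u{p+1}\Big)W(1)=au^{p+1}W(1).
\]
Divide by $a$ and let $u\to z$.
\end{proof}

We now turn to the equilibrium cost. For an equilibrium $f$ at level $t$, let
\[
\Gamma(t)=(p+1)B(t)-W(t)=\sum_m\frac{p-m}{m+1}C_m(f)\ge0.
\]
The next lemma shows that cost carried by low degrees at one level keeps the PoA below $\bar\rho$ at all higher levels.

\begin{lemma}\label{lem:eq}
$\Gamma$ is nondecreasing, and $S(t)\ge(1-\beta)W(t)+\Gamma(t)/\kappa^{p+1}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:der}, $t\dot\Gamma=(p+1)W-t\dot W\ge0$ almost everywhere. Convexity in $m$ gives $\kappa^m\le m+1$ for $0\le m\le p$. Hence, for an optimal flow $g$ at level $t$,
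\[
\kappa S(t)\ge\Phi(\kappa g)\ge B(\kappa t)\ge B(t)+(\kappa-1)W(t),
\]
where the last step uses the tangent to $B$ at $t$. Now substitute $B=(\Gamma+W)/(p+1)$.
\end{proof}

The restriction $p\le13$ enters only through the following scalar inequality.

\begin{lemma}\label{lem:num}
Let $p\le13$ and $c=1/(\kappa^{p+1}A_*)$. For $j\in\{1,\dots,p\}$ and $1\le t\le\kappa$,
\[
Q_j(t):=\frac{t^j-1}{j}-\frac{(t-1)A(t)}{t}\le\frac{c\,t^{p+1}}{p+1-j}.
\]
\end{lemma}
\begin{proof}
We have
\[
Q_j(t)=\frac{(t-1)^2}{t}\big(R_j(t)-p\big),\qquad R_j(t)=\frac1j\sum_{i=1}^{j-1}(j-i)t^i.
\]
The function $R_j(t)$ is nondecreasing in both $t$ and $j$. We may assume $Q_j(t)>0$; then $Q_j>0$ on all of $[t,\kappa]$.

For $p=1,\dots,6$, the rounded values of $Q_p(\kappa)$ are $-0.500$, $-0.351$, $-0.239$, $-0.152$, $-0.080$ and $-0.020$. So $p\ge7$. The remaining values, rounded to four decimals, are as follows.
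\begin{center}\small
\begin{tabular}{lrrrrrrr}\toprule
$p$&7&8&9&10&11&12&13\\\midrule
$\kappa$&1.3459&1.3161&1.2915&1.2710&1.2535&1.2383&1.2251\\
$Q_{p-2}(\kappa)$&$-0.2849$&$-0.2240$&$-0.1703$&$-0.1225$&$-0.0797$&$-0.0409$&$-0.0055$\\
$Q_{p-1}(\kappa)$&$-0.1442$&$-0.0893$&$-0.0410$&0.0018&0.0402&0.0748&0.1063\\
$Q_p(\kappa)$&0.0318&0.0766&0.1161&0.1513&0.1828&0.2114&0.2373\\
$1/A_*$&0.2654&0.2601&0.2554&0.2512&0.2474&0.2440&0.2409\\\bottomrule
\end{tabular}
\end{center}
The table shows that $j\ge p-1$, that $(p+1-j)Q_j(\kappa)\le1/A_*=c\kappa^{p+1}$, and that $p(\kappa-1)\le3$.

The ratio $t\dot R_j/R_j$ is the mean of $i$ under the weights $(j-i)t^i$. It is therefore at least its value $(j+1)/3$ at $t=1$. Wherever $Q_j>0$ in $(1,\kappa]$, it follows that
\[
\frac{t\dot Q_j}{Q_j}=\frac{t+1}{t-1}+\frac{t\dot R_j}{R_j-p}\ge1+\frac2{\kappa-1}+\frac p3\ge p+1.
\]
Thus $Q_j(t)/t^{p+1}\le Q_j(\kappa)/\kappa^{p+1}\le c/(p+1-j)$.
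\end{proof}

We can now prove the main result. Section \ref{sec:ex} shows that its bounds are attained.

\begin{theorem}\label{thm:main}
Consider any multi-commodity instance with polynomial latencies of degree at most $p$ and nonnegative coefficients, and any $r=1+\epsilon>1$.
\begin{enumerate}
\item[(a)] For every $p\ge1$, with $z$ as in \eqref{z},
\begin{equation}\label{lower}
\frac1{\rho'}\le\min\{1,\,1-z+r^pz^{p+1}\}\qquad\text{and}\qquad\frac{\rho'}\rho\ge1-\frac1{\bar r}+\frac1{\bar r^{\,p+1}}.
\end{equation}
\item[(b)] For $p\le13$,
\begin{equation}\label{upper}
\frac{\rho'}\rho\le\bar r^{\,p}\,\frac{1-\beta\bar r}{1-\beta}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $g$ be optimal at level $1$. Since $r^m\le1+\frac mp(r^p-1)$, Lemma \ref{lem:opt} gives
\[
S(r)\le C(rg)\le r\Big(C(g)+\frac{r^p-1}pD(g)\Big)\le r(1-z+r^pz^{p+1})W(1).
\]
Together with $W(r)\ge rW(1)$ and $\rho'\ge1$, this proves the first inequality.

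If $rz\ge1$, then $z\ge1/\bar r$. The second inequality then follows from $\rho'/\rho\ge1-z+z^{p+1}$. If $rz<1$, then $\bar r=r$ and
\[
\frac\rho{\rho'}\le1+\frac{(r^p-1)z^{p+1}}{1-z+z^{p+1}}.
\]
The right side increases in $z$ and equals $(1-r^{-1}+r^{-p-1})^{-1}$ at $z=1/r$.

(b) If $r\ge\kappa$, the bound equals $\bar\rho$ and follows from Theorem \ref{thm:poa}. Let $r<\kappa$. Rescale the base demands so that the two levels to be compared are $\tau=\kappa/r\in(1,\kappa)$ and $\kappa$. Put
\[
H(t)=\frac{W(t)}{t^{p+1}},\qquad N(t)=H(t)-H(\kappa),\qquad\sigma=\frac{S(\kappa)}{A_*},\qquad\Delta=S(1)-\sigma.
\]
By Theorem \ref{thm:tk} and Lemma \ref{lem:eq}, every $t\le\kappa$ satisfies
\begin{equation}\label{sigma}
N(t)\ge0\qquad\text{and}\qquad\sigma\ge H(\kappa)+c\,\Gamma(t).
\end{equation}

Let $t\in(1,\kappa)$ be a point where $W$ is differentiable, let $f$ be an equilibrium at level $t$, and let $\omega_m=C_m(f)/t^{p+1}$. Then $H(t)=\sum_m\omega_m$ and $S(1)\le C(f/t)=\sum_mt^{p-m}\omega_m$. Moreover, Lemma \ref{lem:der}(b) gives $\sum_m(p-m)\omega_m\le-t\dot N(t)$. Using \eqref{sigma} and then Lemma \ref{lem:num} with $j=p-m$, we obtain
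\begin{align*}
\Delta&\le N(t)+\sum_{m<p}(p-m)\,\omega_m\Big[\frac{t^{p-m}-1}{p-m}-\frac{c\,t^{p+1}}{m+1}\Big]\\
&\le N(t)-(t-1)A(t)\dot N(t).
\end{align*}
Since $A(t)/(t-1)=p+1+1/(t-1)$, this inequality says that
\[
\big(\Delta-N(t)\big)\frac{A(t)}{t-1}
\]
has a nonnegative derivative almost everywhere on $(1,\kappa)$. Compare its values at $\tau$ and $\kappa$, and recall that $N(\kappa)=0$. The result is
\[
\theta\Delta\le A(\tau)N(\tau),\qquad\text{where }\theta=\frac{\kappa-\tau}{\kappa-1}.
\]
Now $\tau=\theta+(1-\theta)\kappa$ and $A(\tau)=\theta+(1-\theta)A_*$. The convexity of $S$ and the bound $\sigma\ge H(\kappa)$ yield
\begin{align*}
S(\tau)&\le\theta S(1)+(1-\theta)S(\kappa)=\theta\Delta+A(\tau)\sigma\\
&\le A(\tau)\big(N(\tau)+\sigma\big)\le A(\tau)\,\sigma\,\frac{H(\tau)}{H(\kappa)}.
\end{align*}
Therefore
\[
\frac{\rho(\kappa)}{\rho(\tau)}=r^{p+1}\frac{H(\kappa)}{H(\tau)}\cdot\frac{S(\tau)}{A_*\sigma}\le r^{p+1}\frac{A(\tau)}{A_*}=r^p\,\frac{1-\beta r}{1-\beta}.\qedhere
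\]
\end{proof}

To treat all degrees, let $\gamma_p$ be the least $\gamma$ such that $\rho'/\rho\le(1+\epsilon)^\gamma$ for all instances of degree at most $p$ and all $\epsilon>0$. The earlier upper bound says that $\gamma_p\le p$.

\begin{theorem}\label{thm:exp}
For every $p\ge1$, we have $\gamma_p\le\max\{p+1-\bar\rho,\;p/\kappa\}<p$.
\end{theorem}
\begin{proof}
It suffices to bound $t\dot\rho/\rho$ at levels $t$ where $W$ is differentiable. Let $f$ and $g$ be an equilibrium and an optimal flow at such a level. Scale the latencies so that $C(f)=1$, and put $s=C(g)\ge1/\bar\rho$ and $\lambda=p-D(f)\ge0$. By Lemma \ref{lem:der},
\begin{equation}\label{Lambda}
\frac{t\dot\rho}{\rho}\le p-\Lambda,\qquad\text{where }\Lambda=\lambda+\frac{D(g)}s.
\end{equation}
Let $0<\mu\le1/(\kappa-1)$ and $\zeta=\mu/(1+\mu)\le1/\kappa$. Convexity in $m$ gives $\zeta^m\le\kappa^{-m}\le1-m/(p+1)$. The tangent to $S$ at $t$ then gives
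\[
\zeta s-(1-\zeta)D(g)\le S(\zeta t)\le C(\zeta f)\le\zeta\,\frac{1+\lambda}{p+1},
\]
that is,
\begin{equation}\label{Dg}
D(g)\ge\mu\Big(s-\frac{1+\lambda}{p+1}\Big).
\end{equation}
Choose $\mu=\min\{1/(\kappa-1),\,(p+1)/\bar\rho\}$. Then
\[
\Lambda\ge\lambda+\mu-\frac{\mu\bar\rho\,(1+\lambda)}{p+1}\ge\mu\Big(1-\frac{\bar\rho}{p+1}\Big)=\min\{\bar\rho-1,\;p-p/\kappa\}.
\]
The last step uses $\bar\rho/(p+1)=\kappa/A_*$ and $A_*-\kappa=p(\kappa-1)$.
\end{proof}

\citet{efo} describe their bound as tight; as we recall it, their argument uses Pigou networks with $p\to\infty$. Theorem \ref{thm:exp} shows that the bound is not tight for any fixed $p$ and $\epsilon>0$.

\section{Examples and Insights}\label{sec:ex}

For the lower bound, we put new latencies on a three-node graph used by \citet{efo} and \citet{tk}. The edges $(v_0,v_1)$, $(v_1,v_2)$ and $(v_0,v_2)$ have latencies $x^p$, $0$ and $1$. For $z\in[1/\kappa,1]$, the demands are $z$ from $v_0$ to $v_1$ and $1-z$ from $v_0$ to $v_2$.

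At level $t$, the load $x$ on $(v_0,v_1)$ ranges over $[zt,t]$, and the total cost is $x^{p+1}+t-x$. The equilibrium load is the point of this interval closest to $1$. The optimal load is the point closest to $1/\kappa$. Hence $1/\rho=1-z+z^{p+1}$. At level $r$ there are two cases. If $rz\ge1$, both loads equal $rz$ and $\rho'=1$. Otherwise they are $1$ and $rz$, and $1/\rho'=1-z+r^pz^{p+1}$. So the first inequality in \eqref{lower} is attained for every possible value of $\rho$, and the second is attained at $z=1/\bar r$.

For the upper bound, take Pigou's network, which has two parallel edges with latencies $x^p$ and $1$. At demand $t\le1/\kappa$, its PoA is $1$. For $1/\kappa\le t\le1$, we have $W(t)=t^{p+1}$ and $S(t)=t-\beta$. Raising the demand from $1/r$ to $1$ therefore gives equality in \eqref{upper}. In particular, \eqref{upper} is also the best bound for a single commodity.

The two examples work in opposite ways. In the first, all added traffic of the first commodity is forced onto the congestible edge, where it displaces the users who caused the inefficiency. In the second, selfish users keep joining the congestible edge after the optimal flow has stopped doing so.

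For the degree $p=4$ of the Sioux Falls experiments in \citet{tk}, the rounded ranges of $\rho'/\rho$ compare as follows.
\begin{center}
\begin{tabular}{ccc}\toprule
$\epsilon$&\citet{tk}&Theorem \ref{thm:main} (tight)\\\midrule
$0.1$&$[0.683,\ 1.464]$&$[0.712,\ 1.296]$\\
$0.2$&$[0.482,\ 2.074]$&$[0.569,\ 1.596]$\\\bottomrule
\end{tabular}
\end{center}

\section{Discussion on the Tightness of the Upper Bound for Large Degrees}

We first show that Pigou's network stops being the worst case exactly at degree $14$. We will use the fact that, in any instance, the left derivative of $\ln\rho(t)$ at $t=1$ is at most $\gamma_p$.

\begin{theorem}\label{thm:14}
For $p\le13$, we have $\gamma_p=p+1-\bar\rho$. For $p\ge14$, we have $\gamma_p>p+1-\bar\rho$, and \eqref{upper} fails in some instance for all sufficiently small $\epsilon>0$.
\end{theorem}
\begin{proof}
For $r\le\kappa$, the right side of \eqref{upper} is $r^p(1-(\bar\rho-1)\epsilon)$. This is at most $r^{p+1-\bar\rho}$, and it equals $1+(p+1-\bar\rho)\epsilon+O(\epsilon^2)$. For $r\ge\kappa$ the right side is constant. Since the bound is attained, the first claim follows.

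Now add a constant $a\ge0$ to both latencies of Pigou's network. For $1/\kappa\le t\le1$, we get $\rho(t)=(t^p+a)/(1+a-\beta/t)$. The left derivative of $\ln\rho(t)$ at $t=1$ is
\[
\frac p{1+a}-\frac\beta{1+a-\beta}.
\]
At $a=0$ this equals $p+1-\bar\rho$. Its derivative in $a$ at $a=0$ is $-p+p(A_*+p)/A_*^2$, which is positive exactly when $A_*(A_*-1)<p$. In that case a small $a>0$ proves both remaining claims.

For $p=14$, we have $A_*(A_*-1)=13.44\ldots<14$. For $p\ge14$, each of the three factors in
\[
\frac{A_*-1}{\sqrt p}=\Big(1+\frac1p\Big)\cdot\frac{\kappa-1}{\ln\kappa}\cdot\frac{\ln(p+1)}{\sqrt p}
\]
decreases in $p$. Hence $A_*(A_*-1)/p$ decreases as well.
\end{proof}

The bound of Theorem \ref{thm:exp} is $p-(1+o(1))\ln p$. The next result gives the correct constant. The matching example uses an edge of intermediate degree.

\begin{theorem}\label{thm:asym}
As $p\to\infty$, we have $\gamma_p=p-(2\eu+o(1))\ln p$.
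\end{theorem}
\begin{proof}
Let $\psi_m(u)=(1-u)((m+1)u^m-1)$. For $u\ge1$, we have $\psi_m(u)\le0$. For $0\le u\le1$, we have $\psi_m(u)\le m(1-u)u^m\le1/\eu$.

\emph{Upper bound.} Keep the notation of \eqref{Lambda}. We must show $\Lambda\ge(2\eu-o(1))\ln p$, so we may assume $\Lambda\le6\ln p$. All error terms below depend only on $p$. For large $p$, we can take $\mu=12\ln p$ in \eqref{Dg}. Together with $D(g)\le6s\ln p$, this gives
\[
s\le\frac{2(1+\lambda)}{p+1}\le\frac{14\ln p}p,\qquad D(g)\le\frac{84\ln^2p}p.
\]
For edges with $f_e>0$, let $u_e=g_e/f_e$, and give the pair $(e,m)$ the weight $\pi_{em}=b_{em}f_e^{m+1}$. Then
\[
\sum\pi_{em}=1,\qquad\sum(p-m)\pi_{em}=\lambda,\qquad\sum mu_e^{m+1}\pi_{em}\le D(g).
\]
Add the two inequalities \eqref{vi}, with $h=g$ in the first and $h=f$ in the second. Edges with $f_e=0$ contribute nonpositive terms, so
\begin{equation}\label{psi}
\sum\pi_{em}\psi_m(u_e)\ge0.
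\end{equation}

We first bound the positive terms of \eqref{psi}. The pairs with $m<\sqrt p$ have total weight at most $\lambda/(p-\sqrt p)$, so they contribute at most $(1+o(1))\lambda/(\eu p)$. If $m\ge\sqrt p$ and $\psi_m(u)>0$, then $1<1/u<(m+1)^{1/m}$, and hence
\[
\psi_m(u)\le mu^{m+1}(1/u-1)\le mu^{m+1}\cdot O(p^{-1/2}\ln p).
\]
Such pairs contribute $O(p^{-3/2}\ln^3p)$ in total.

For the negative terms, consider the pairs with $m\ge p/2$ and $mu_e^{m+1}\le p^{-1}\ln^3p$. By Markov's inequality, their total weight is at least $1-2\lambda/p-84/\ln p=1-o(1)$. Each of them satisfies $u_e^{p+1}\le u_e^{m+1}\le2p^{-2}\ln^3p$. This implies $1-u_e\ge(2-o(1))p^{-1}\ln p$ and $(m+1)u_e^m=o(1)$. So these pairs contribute at most $-(2-o(1))p^{-1}\ln p$. Now \eqref{psi} forces $\Lambda\ge\lambda\ge(2\eu-o(1))\ln p$.

\emph{Lower bound.} Let $m=\lceil\sqrt{\ln p}\,\rceil$, $y=m/(m+1)$ and $u=p^{-2/(p+1)}$, and set
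\[
w=-\psi_p(u)/\psi_m(y),\qquad a=(1-u)+w(1-y).
\]
We have $1-u\sim2p^{-1}\ln p$, $(p+1)u^p\to0$ and $\psi_m(y)\to1/\eu$. Thus $w>0$ for large $p$, with $pw\sim2\eu\ln p$ and $pa\to\infty$.

Take the three-node graph of Section \ref{sec:ex}. Give $(v_0,v_1)$, $(v_1,v_2)$ and $(v_0,v_2)$ the latencies
\[
(1-u)^{p+1}x^p,\qquad w(1-y)^{m+1}x^m,\qquad a.
\]
There is one commodity between the endpoints of each edge, with respective demands $u/(1-u)$, $y/(1-y)$ and $1$. Only the third commodity has a choice of path.

For $t\le1$, routing it through $v_1$ is an equilibrium, because that path then has latency $(1-u)t^p+w(1-y)t^m\le a$. Hence $W(t)=t^{p+1}+wt^{m+1}$. At $t=1$, the flow $g$ that routes it directly is optimal, because the path through $v_1$ then has marginal latency $a+\psi_p(u)+w\psi_m(y)=a$. For this flow,
\[
C(g)=p^{-2}+wy^{m+1}+a,\qquad D(g)=p^{-1}+mwy^{m+1}.
\]
By Lemma \ref{lem:der}(a), the left derivative of $\ln\rho(t)$ at $t=1$ is
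\[
\frac{p+mw}{1+w}-\frac{D(g)}{C(g)}\ge p-pw-m-\frac1{pa}=p-(2\eu+o(1))\ln p.\qedhere
\]
\end{proof}

We have no closed form for the best upper bound when $p\ge14$. It can, however, be written as a finite program that does not refer to a network, in the spirit of the worst-case programs of \citet{bilo}. For $v=(v_0,\dots,v_p)\ge0$, let
\[
c_t(v)=\sum_m(tv_m)^{m+1},\qquad\phi_t(v)=\sum_m\frac{(tv_m)^{m+1}}{m+1}.
\]

\begin{theorem}\label{thm:prog}
For every $p\ge1$ and $r>1$, the supremum of $\rho'/\rho$ over multi-commodity instances of degree at most $p$ equals the supremum of
\[
\frac{c_r(x')\,c_1(y)}{c_1(x)\,c_r(y')}
\]
over nonzero vectors $x,x',y,y'\in\mathbb R_{\ge0}^{p+1}$ that satisfy, for each $v\in\{x,x',y,y'\}$,
\[
\langle\nabla\phi_1(x),v-x\rangle\ge0,\qquad\langle\nabla\phi_r(x'),v-x'\rangle\ge0,\qquad\langle\nabla c_1(y),v-y\rangle\ge0.
\]
\end{theorem}
\begin{proof}
Given an instance, let $f,f'$ be equilibria and $g,g'$ optimal flows at levels $1$ and $r$. Map a flow $h$ to the vector with entries $C_m(h)^{1/(m+1)}$, and let $x,x',y,y'$ be the images of $f,f'/r,g,g'/r$. The objective then equals $\rho'/\rho$. If $h$ has image $v$, H\"older's inequality gives $\sum_eb_{em}f_e^mh_e\le x_m^mv_m$, and likewise with $f'/r$ or $g$ in place of $f$. So \eqref{vi} implies the constraints.

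Conversely, take a feasible point. Call its four vectors $v^1,\dots,v^4$, and let $K$ be their convex hull. Let $\xi_t$ minimize $\phi_t$ on $K$. This minimizer is unique, since $\phi_t$ is strictly convex in $(v_1,\dots,v_p)$ and strictly increasing in $v_0$. Put $\rho_K(t)=c_t(\xi_t)/\min_Kc_t$. The constraints say that $x=\xi_1$, that $x'=\xi_r$, and that $y$ minimizes $c_1$ on $K$. Hence $\rho_K(r)/\rho_K(1)$ is at least the objective. By uniqueness and compactness, $\rho_K(t)$ is continuous in $v^1,\dots,v^4$. It therefore suffices to build a network with PoA $\rho_K(t)$ when $v^j_m=a^j_m/q$ for nonnegative integers $a^j_m$ and a positive integer $q$.

Choose $n\ge\max_m\sum_ja^j_m$. For each $m$, choose disjoint sets $J^1_m,\dots,J^4_m\subseteq\mathbb Z_n$ with $|J^j_m|=a^j_m$. Fix an order on the set of directions $I=\{0,\dots,p\}\times\mathbb Z_n$. The commodities are the points $i\in\mathbb Z_n^I$. Each has unit demand and its own origin and destination, and $|i|$ denotes the sum of its coordinates. For each axis-parallel line of $\mathbb Z_n^I$ in direction $(m,l)$, create a \emph{line edge} with its own two endpoints and latency $x^m/q^{m+1}$. Route $j$ of commodity $i$ traverses, in order, the edges of those lines through $i$ whose direction $(m,l)$ satisfies $l+|i|\in J^j_m$. Zero-latency \emph{connectors}, owned by $i$, join these edges to one another and to the origin and destination of $i$.

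Commodity $i$ has no other paths. Indeed, the directions strictly increase along any path, and the owners of two consecutive connectors can differ only in the direction of the line edge between them. Each coordinate of the owner thus changes at most once. The first and last owners are both $i$, so all owners are $i$. Since the four routes of $i$ share no line edge, the path is one of them.

Suppose that at level $t$ every commodity sends a fraction $\theta_j$ along its route $j$, and let $v=\sum_j\theta_jv^j$. Along any line, $l+|i|$ takes each value in $\mathbb Z_n$ once, so every line edge of degree $m$ has load $tqv_m$. Route $j$ contains $a^j_m$ line edges of degree $m$. Its latency is therefore $\langle\nabla\phi_t(v),v^j\rangle/t$, and its marginal latency is $\langle\nabla c_t(v),v^j\rangle/t$. The total cost is $n^{|I|}c_t(v)$. Hence this flow is an equilibrium when $v=\xi_t$, and it is optimal when $v$ minimizes $c_t$ on $K$. The PoA of the network is $\rho_K(t)$.
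\end{proof}

\begin{thebibliography}{99}

\bibitem[Beckmann et al.(1956)]{bmw}
Beckmann, M., McGuire, C.~B., and Winsten, C.~B. (1956). \emph{Studies in the Economics of Transportation}. Yale University Press.

\bibitem[Bil\`o(2018)]{bilo}
Bil\`o, V. (2018). A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games. \emph{Theory of Computing Systems}, 62. arXiv:1110.5439.

\bibitem[Cominetti et al.(2024a)]{cds1}
Cominetti, R., Dose, V., and Scarsini, M. (2024a). The price of anarchy in routing games as a function of the demand. \emph{Mathematical Programming}, 203. arXiv:1907.10101.

\bibitem[Cominetti et al.(2024b)]{cds2}
Cominetti, R., Dose, V., and Scarsini, M. (2024b). Phase transitions of the price-of-anarchy function in multi-commodity routing games. \emph{Transportation Research Part B}. arXiv:2305.03459.

\bibitem[Correa et al.(2008)]{css}
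Correa, J.~R., Schulz, A.~S., and Stier-Moses, N.~E. (2008). A geometric approach to the price of anarchy in nonatomic congestion games. \emph{Games and Economic Behavior}, 64(2):457--469.

\bibitem[Englert et al.(2010)]{efo}
Englert, M., Franke, T., and Olbrich, L. (2010). Sensitivity of Wardrop equilibria. \emph{Theory of Computing Systems}, 47(1):3--14.

\bibitem[Koutsoupias and Papadimitriou(1999)]{kp}
Koutsoupias, E. and Papadimitriou, C. (1999). Worst-case equilibria. In \emph{STACS 1999}, pages 404--413.

\bibitem[Roughgarden(2003)]{rough}
Roughgarden, T. (2003). The price of anarchy is independent of the network topology. \emph{Journal of Computer and System Sciences}, 67(2):341--364.

\bibitem[Takalloo and Kwon(2020)]{tk}
Takalloo, M. and Kwon, C. (2020). Sensitivity of Wardrop equilibria: revisited. arXiv:2002.05510.

\bibitem[Wang et al.(2026)]{wsw}
Wang, J., Shao, H., and Wu, T. (2026). Regularity of the price of anarchy in routing games over the multivariate demand space. arXiv:2610.16185.

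\bibitem[Wardrop(1952)]{wardrop}
Wardrop, J.~G. (1952). Some theoretical aspects of road traffic research. \emph{Proceedings of the Institution of Civil Engineers, Part II}, 1:325--378.

\bibitem[Wu and M\"ohring(2023)]{wm}
Wu, Z. and M\"ohring, R.~H. (2023). A sensitivity analysis of the price of anarchy in nonatomic congestion games. \emph{Mathematics of Operations Research}, 48. arXiv:2007.13979.

\end{thebibliography}

\end{document}
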